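\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\mm}{\mathrm{m}_2^2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eI}{\mathrm{I}}
\newcommand{\eII}{\mathrm{II}}
\newcommand{\eIII}{\mathrm{III}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Convergence of Denoising Diffusion Monte Carlo for Arbitrary Schedules: A Short Proof by the Gaussian Log-Sobolev Inequality}
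\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the KL guarantee of He, Rojas and Tao for Denoising Diffusion Monte Carlo (DDMC), which is linear in the dimension and asks only that the target have a second moment. We give a short proof that looks at the diffusion only at the grid times. The log-Sobolev inequality for the sampler's own Gaussian noise bounds the error of a step by the squared increment of the score, and these increments telescope. There is no stochastic calculus and no derivative of an information quantity along the flow. Our bound has explicit constants and holds for every time schedule. It implies the original inequality whenever the steps do not grow quickly and the last step is at most a constant times the early-stopping time. We show that the original inequality, which was stated without these two conditions, is false if either one is omitted. The rates derived from it for the three standard schedules are recovered.
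\end{abstract}

\section{Introduction}\label{sec:intro}

A denoising diffusion can sample from a distribution with many well-separated modes, provided the scores of its noisy versions can be estimated. He, Rojas and Tao~\cite{HRT} estimate them by averaging approximate posterior samples, and call the resulting meta-algorithm DDMC. Their main theorem \cite[Theorem 1]{HRT} bounds its KL error for a general time schedule and underlies the analysis of their zeroth-order sampler ZOD-MC.

The proof in \cite{HRT} follows the path-space method of \cite{CCLLSZ,CLL}, in the form that Benton et al.~\cite{BDDD} used to reach linear dimension dependence. It needs the time-reversed SDE, Girsanov's theorem, It\^o's formula for the score, a formula for the Hessian of the log-density, and the covariance equation of stochastic localization. Other continuous-time treatments appear in \cite{CDG,Koike,ABZ}.

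The simplest earlier analyses that we know are those of Reeves and Pfister~\cite{RP} and Wainwright~\cite{Wai}. The former compare two discrete Markov chains, express their divergence through mutual information, and estimate it with the I--MMSE identity. The latter bounds each step of an arbitrary grid by a weighted integral of the derivative of the denoising error. Both study an Euler scheme in stochastic-localization coordinates, which differs from the integrator in DDMC, and both follow the Gaussian channel through the noise levels between grid points.

Our observation is that these intermediate noise levels are not needed. After a rescaling, the true reverse kernel and the sampler's kernel are tilts of the \emph{same} Gaussian, one by the next marginal density and the other by the exponential of a linear function. The gradient of their log-ratio is therefore the next score minus the sampler's drift. The Gaussian log-Sobolev inequality turns this directly into a KL bound. The paper makes three contributions.

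\begin{itemize}[itemsep=0in,leftmargin=0.2in]
\item We prove a \textbf{KL guarantee for DDMC under every schedule} (Theorem~\ref{thm:main}). Besides the Gaussian log-Sobolev inequality, the proof uses only basic properties of KL divergence and conditional expectation. It is given in full in Appendices~\ref{app:score}--\ref{app:main}. Table~\ref{tab:comparison} compares it with earlier proofs.
\item We deduce \textbf{the inequality of \cite{HRT}}, without two of its three discretization terms, under two additional conditions on the schedule (Corollary~\ref{cor:HRT}).
\item We show that \textbf{neither condition can be dropped} (Proposition~\ref{prop:false}). Thus \cite[Theorem 1]{HRT} is false as literally stated, and what we prove is a corrected form of it, for the same algorithm, oracle and class of targets.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
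Analysis & Sampler & How one step is controlled\\
\hline
\cite{BDDD,HRT} & exponential integrator & Girsanov, It\^o's formula, stochastic localization\\
\hline
\cite{RP} & localization Euler scheme & mutual information and the I--MMSE integral\\
\hline
\cite{Wai} & localization Euler scheme & integral of the derivative of the denoising error\\
\hline
This paper & exponential integrator & Gaussian log-Sobolev inequality at the grid times\\
\hline
\end{tabular}
\caption{Proofs of KL bounds with linear dimension dependence under a second moment assumption.}
\label{tab:comparison}
\end{table}

\noindent\textbf{Ideas taken from earlier work.} Comparing discrete chains and telescoping a monotone quantity is the plan of \cite{RP}. A discrete comparison that uses Fisher information, on a uniform grid for the heat flow, appears in \cite[Appendix J]{Learn}. The description of the reverse kernel as a tilted Gaussian is used in \cite{RTK,CCDR}. The martingale property of the score goes back to the proofs of the Fisher information inequality \cite{Stam,Blachman}. The first bound of our Lemma~\ref{lem:step} can also be derived from de Bruijn's identity, so what we offer there is its direct proof, which we have not seen elsewhere. Our second counterexample uses a random codebook of random size, as in the query lower bound of Xun and Price~\cite{XP}. It compares the sampler with a pure-noise process, a device also used by Montanari and Vu~\cite{MV}.

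\section{Preliminaries}\label{sec:prelim}

\subsection{Diffusion Model}
Let $p$ be the target on $\RR^d$ and let $\gamma^d=\cN(0,I_d)$. We write $p_t$ for the Ornstein--Uhlenbeck (OU) marginal, that is, the law of
\[
X_t=e^{-t}X_0+\sqrt{1-e^{-2t}}\,Z,\qquad (X_0,Z)\sim p\otimes\gamma^d,
\]
and $p_{0|t}(\cdot|x)$ for the law of $X_0$ given $X_t=x$. A \emph{schedule} is a grid $0=t_0<\dots<t_N=T-\delta$ with $\delta>0$. Put
\[
\gamma_k=t_{k+1}-t_k,\qquad r_k=T-t_k,\qquad \sigma_k^2=1-e^{-2r_k}.
\]
Given an estimator $s(t,x)$ of $\nabla\ln p_t(x)$, the exponential integrator draws independent $x_0,\xi_0,\xi_1,\ldots\sim\gamma^d$ and iterates
\begin{equation}\label{eq:alg}
x_{k+1}=e^{\gamma_k}x_k+2(e^{\gamma_k}-1)\,s(r_k,x_k)+\sqrt{e^{2\gamma_k}-1}\,\xi_k .
\end{equation}
The law of $x_N$ is denoted by $q_{t_N}$. Sums over $k$ run from $0$ to $N-1$ unless indicated otherwise.

\subsection{KL Divergence and the Gaussian Log-Sobolev Inequality}
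We use the convexity of KL divergence in each argument, its chain rule, data processing, and the formula
\begin{equation}\label{eq:gauss}
\KL\big(\cN(m',\lambda\eta I_d)\,|\,\cN(m,\eta I_d)\big)=\frac d2(\lambda-1-\ln\lambda)+\frac{\|m'-m\|^2}{2\eta}.
\end{equation}
The only other result quoted in the convergence proof is the Gaussian log-Sobolev inequality \cite{Gross}: if $\nu=\cN(m,\eta I_d)$ and $\mu$ is a probability measure with a smooth positive density, then
\begin{equation}\label{eq:lsi}
\KL(\mu|\nu)\le\frac\eta2\int\Big\|\nabla\ln\frac{\dee\mu}{\dee\nu}\Big\|^2\dee\mu .
\end{equation}
We apply it with $\nu$ equal to one step of the sampler. No isoperimetric property of $p$ is involved.

\section{Denoising Diffusion Monte Carlo Sampling}\label{sec:results}
Section~\ref{sec:ddmc} recalls the estimator and the bound stated in \cite{HRT}. Section~\ref{sec:conv} gives our guarantee, and Section~\ref{sec:need} explains why it has to differ from that bound. All proofs are in Appendix~\ref{app:proofs}.

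\subsection{Denoising Diffusion Monte Carlo}\label{sec:ddmc}
On input $(t,x)$, the DDMC oracle uses fresh randomness to return independent vectors $z_1,\dots,z_{n(t)}$, each with law within $W_2$-distance $\delta(t)$ of $p_{0|t}(\cdot|x)$. As in \cite{HRT}, the tolerance $\delta(t)$ is unrelated to the early-stopping time $\delta$. DDMC is the iteration \eqref{eq:alg} with
\begin{equation}\label{eq:est}
s(t,x)=\frac1{n(t)}\sum_{i=1}^{n(t)}\frac{e^{-t}z_i-x}{1-e^{-2t}} .
\end{equation}

\begin{assumption}\label{as:moment}
The second moment $\mm=\E\|X_0\|^2$ is finite.
\end{assumption}

Under this assumption, for $0<\delta<1<T$ and $\gamma_k=\Theta(\gamma_{k-1})$, \cite[Theorem 1]{HRT} asserts that
\begin{equation}\label{eq:HRT}
\KL(p_\delta|q_{t_N})\lesssim \eI+\eII+\eIII,
\end{equation}
where the initialization, score estimation and discretization errors are
\begin{gather*}
\eI=(d+\mm)e^{-2T},\qquad
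\eII=\sum_k\frac{\gamma_ke^{-2r_k}}{\sigma_k^4}\Big(\delta(r_k)^2+\frac{\mm}{n(r_k)}\Big),\\
\eIII=\frac{\mm e^{-2T}\gamma_0}{\sigma_0^4}+\sum_{k=1}^{N-1}\frac{(d+\mm)\gamma_k\gamma_{k-1}^2}{\sigma_k^2\sigma_{k-1}^4}+\sum_k\frac{d\gamma_k^2}{\sigma_k^4}.
\end{gather*}

\subsection{Convergence of DDMC}\label{sec:conv}
The estimator enters only through the following bound. Up to a factor $2$ it is \cite[Proposition 1]{HRT}, and we reprove it with the same coupling.

\begin{proposition}\label{prop:mc}
Under Assumption~\ref{as:moment}, for every $t>0$,
\[
\E\|s(t,X_t)-\nabla\ln p_t(X_t)\|^2\le\frac{2e^{-2t}}{(1-e^{-2t})^2}\Big(\delta(t)^2+\frac{\mm}{n(t)}\Big).
\]
\end{proposition}

To state the guarantee, we introduce the largest remaining step, discounted by the time until it is taken:
\[
\bar\gamma_k=\max_{k\le j<N}e^{-2(t_j-t_k)}\gamma_j .
\]
If the steps are nonincreasing, then $\bar\gamma_k=\gamma_k$.

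\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:moment} hold and let $T>1$. For every schedule, the output of DDMC satisfies
\begin{equation}\label{eq:main}
\KL(p_\delta|q_{t_N})\le 2\cdot\eI+4\cdot\eII+5d\sum_k\frac{\gamma_k\bar\gamma_k}{\sigma_k^2\sigma_{k+1}^2}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:HRT}
In the setting of Theorem~\ref{thm:main}, let $K\ge1$. Suppose that $\gamma_{k-1}\le K\gamma_k$ for $1\le k<N$, and that
\[
\textup{(a)}\quad \gamma_{N-1}\le K\delta,\qquad\qquad
\textup{(b)}\quad \gamma_j\le Ke^{2(t_j-t_k)}\gamma_k\quad\text{for all }k\le j<N .
\]
Then \eqref{eq:HRT} holds. More precisely,
\[
\KL(p_\delta|q_{t_N})\le2\cdot\eI+4\cdot\eII+5K(K+1)\sum_k\frac{d\gamma_k^2}{\sigma_k^4}.
\]
\end{corollary}

\noindent\textbf{Consequences for the standard schedules.} The three schedules examined in \cite{HRT} have nonincreasing steps. Let $0<\delta<1<T$ and let all steps be at most $1$. Whether or not (a) holds, the last term of \eqref{eq:main} is at most a universal constant times
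\[
\begin{array}{ll}
\dfrac{dT}{N}\Big(T+\dfrac1\delta\Big)&\text{for constant steps,}\\[3mm]
\dfrac{dT^2}{N}+\dfrac{d\sqrt T}{N\sqrt\delta}+\dfrac{dT}{N^2\delta}&\text{for linear steps (equally spaced $\sqrt{r_k}$),}\\[3mm]
\dfrac dN\Big(T+\ln\dfrac1\delta\Big)^2&\text{for exponentially decaying steps, }\gamma_k=\kappa\min(1,r_k),\ \kappa\le\frac12 .
\end{array}
\]
Each is no larger than the corresponding discretization error in \cite[Appendix C.5]{HRT}. The third is the one used there for ZOD-MC. The calculations are in Appendix~\ref{app:steps}.

\subsection{Necessity of the Conditions on the Schedule}\label{sec:need}
The sum in \eqref{eq:main} differs from the last sum in $\eIII$ in two places. One factor $\sigma_k^2$ has become $\sigma_{k+1}^2$, and one factor $\gamma_k$ has become $\bar\gamma_k$. Neither change can be undone.

\begin{proposition}\label{prop:false}
There are two families of instances, each with finite Gaussian mixtures as targets, an exact oracle, and $\gamma_k/\gamma_{k-1}\in\{1,2\}$, with the following properties.
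\begin{enumerate}[itemsep=0in,label=\textup{(\roman*)}]
\item In the first, \textup{(b)} holds with $K=1$ and $\eI+\eII+\eIII$ stays bounded, but $\KL(p_\delta|q_{t_N})\to\infty$ as $\delta\to0$.
\item In the second, $\delta=\frac12$ and \textup{(a)} holds with $K=1$. As $d\to\infty$ we have $\eI+\eII+\eIII\to0$, but $\KL(p_\delta|q_{t_N})\ge\frac12-o(1)$.
\end{enumerate}
\end{proposition}

\begin{remark}
The two examples correspond to two steps of the argument in \cite{HRT}. The proof of Lemma 2 there replaces $1-e^{-2(T-t)}$ on $[t_k,t_{k+1}]$ by its value at $t_k$, which is not valid on a last step much longer than $\delta$. The proof of Theorem 1 there bounds the difference of consecutive weights $\gamma_ke^{-2r_k}/\sigma_k^4$ by a quantity of third order in the step size, whereas $\gamma_k=\Theta(\gamma_{k-1})$ only makes it of first order.
\end{remark}

\begin{thebibliography}{99}\small
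\bibitem{ABZ} A.~Aghapour, E.~Bayraktar, and Z.~Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943, 2026.
\bibitem{BDDD} J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In \emph{ICLR}, 2024.
\bibitem{Blachman} N.~M. Blachman. The convolution inequality for entropy powers. \emph{IEEE Trans. Inform. Theory}, 11:267--271, 1965.
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{CLL} H.~Chen, H.~Lee, and J.~Lu. Improved analysis of score-based generative modeling: User-friendly bounds under minimal smoothness assumptions. In \emph{ICML}, 2023.
\bibitem{CCLLSZ} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. arXiv:2209.11215, 2022.
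\bibitem{CDG} G.~Conforti, A.~Durmus, and M.~Gentiloni~Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.}, 2025.
\bibitem{Gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.
\bibitem{HRT} Y.~He, K.~Rojas, and M.~Tao. Zeroth-order sampling methods for non-log-concave distributions: Alleviating metastability by denoising diffusion. arXiv:2402.17886, 2024.
\bibitem{RTK} X.~Huang, D.~Zou, H.~Dong, Y.~Zhang, Y.-A. Ma, and T.~Zhang. Reverse transition kernel: A flexible framework to accelerate diffusion inference. arXiv:2405.16387, 2024.
\bibitem{Koike} Y.~Koike. Connections between the F\"ollmer process and the denoising diffusion probabilistic model. arXiv:2605.18040, 2026.
\bibitem{Learn} \emph{Learning a distribution can be exponentially easier than learning its score}. Preprint, arXiv:2612.27425, 2026.
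\bibitem{MV} A.~Montanari and V.~Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
\bibitem{RP} G.~Reeves and H.~D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
\bibitem{Stam} A.~J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2:101--112, 1959.
\bibitem{Wai} M.~J. Wainwright. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
\bibitem{XP} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Properties of the Rescaled OU Chain}\label{app:score}
Multiplying $X_t$ by $e^t$ turns the OU noising into the addition of Gaussian noise. Set
\[
\tau_k=e^{2r_k}-1=e^{2r_k}\sigma_k^2,\qquad \eta_k=\tau_k-\tau_{k+1}=e^{2r_k}(1-e^{-2\gamma_k}).
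\]
With $Z_0,\dots,Z_N\sim\gamma^d$ independent of each other and of $X_0$, define
\[
Y_N=X_0+\sqrt{\tau_N}\,Z_N,\qquad Y_k=Y_{k+1}+\sqrt{\eta_k}\,Z_k .
\]
Then $e^{-r_k}Y_k\sim p_{r_k}$. The sequence $Y_0,\dots,Y_N$ is the reversal of a Markov chain, so it is a Markov chain. Let $P_k(\cdot|y)$ be the law of $Y_{k+1}$ given $Y_k=y$, let $f_k$ be the smooth positive density of $Y_k$, and put
\[
S_k=\nabla\ln f_k(Y_k),\qquad J_k=\E\|S_k\|^2,\qquad R_k=\tau_k^{-2}\,\E\big\|X_0-\E[X_0|Y_k]\big\|^2\le\mm/\tau_k^2 .
\]

\begin{lemma}\label{lem:score}
We have $S_k=\E[(X_0-Y_k)/\tau_k\,|\,Y_k]$ and, for $k<N$, $S_k=\E[S_{k+1}|Y_k]$. Consequently $J_k+R_k=d/\tau_k$ and $J_k\le J_{k+1}$.
\end{lemma}
\begin{proof}
In $f_k=p*\cN(0,\tau_kI_d)$, differentiate the Gaussian factor and divide by $f_k$. This gives the first identity, which is Tweedie's formula. In $f_k=f_{k+1}*\cN(0,\eta_kI_d)$, differentiate $f_{k+1}$ and divide by $f_k$. This gives the second. In both cases the differentiated factor has bounded gradient, which justifies differentiating under the integral. The consequences follow from Pythagoras' theorem, since $\E\|(X_0-Y_k)/\tau_k\|^2=d/\tau_k$.
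\end{proof}

The next lemma is the core of the proof. Its second bound is needed only for steps longer than $\frac12$.

\begin{lemma}\label{lem:step}
For every square-integrable $v=v(Y_k)$,
\[
\E\,\KL\big(P_k(\cdot|Y_k)\,\big|\,\cN(Y_k+\eta_kv,\eta_kI_d)\big)\le\frac{\eta_k}2\E\|S_k-v\|^2+\Delta_k,
\]
where $\Delta_k=\frac12\min\big\{\eta_k(J_{k+1}-J_k),\ d\ln(\tau_k/\tau_{k+1})\big\}$.
\end{lemma}
\begin{proof}
Given $Y_k=y$, the two densities at a point $z$ are proportional to
\[
f_{k+1}(z)\,e^{-\|z-y\|^2/(2\eta_k)}\qquad\text{and}\qquad e^{\langle v,z\rangle}\,e^{-\|z-y\|^2/(2\eta_k)},
\]
the first by Bayes' rule. Their log-ratio has gradient $\nabla\ln f_{k+1}(z)-v$. By \eqref{eq:lsi} and Lemma~\ref{lem:score}, the expected divergence is at most
\[
\frac{\eta_k}2\E\|S_{k+1}-v\|^2=\frac{\eta_k}2\E\|S_k-v\|^2+\frac{\eta_k}2(J_{k+1}-J_k).
\]

For the second bound, condition also on $X_0$. Then $Y_{k+1}$ is Gaussian with mean $Y_k+\eta_k(X_0-Y_k)/\tau_k$ and covariance $\eta_k(\tau_{k+1}/\tau_k)I_d$. By convexity, \eqref{eq:gauss} and Lemma~\ref{lem:score}, the expected divergence is at most
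\[
\frac d2\Big(\ln\frac{\tau_k}{\tau_{k+1}}-\frac{\eta_k}{\tau_k}\Big)+\frac{\eta_k}2\big(R_k+\E\|S_k-v\|^2\big).
\]
It remains to use $R_k\le d/\tau_k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mc}}\label{app:mc}
Fix $x$, and let $m(x)$ and $V(x)$ be the mean and the trace of the covariance of $p_{0|t}(\cdot|x)$. By Tweedie's formula,
\[
s(t,x)-\nabla\ln p_t(x)=\frac{e^{-t}}{1-e^{-2t}}\big(\bar z-m(x)\big),
\]
where the bar denotes the average over $i$. Couple each $z_i$ optimally with some $z_i'\sim p_{0|t}(\cdot|x)$, independently over $i$. Then
\[
\E\|\bar z-m(x)\|^2\le2\E\|\bar z-\bar z'\|^2+2\E\|\bar z'-m(x)\|^2\le2\delta(t)^2+2V(x)/n(t).
\]
Average over $x\sim p_t$ and use $\E V(X_t)\le\mm$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $A_k=\gamma_k\bar\gamma_k/(\sigma_k^2\sigma_{k+1}^2)$ and $\bar\eta_k=\max_{k\le j<N}\eta_j$, with $\bar\eta_N=0$. Since $\eta_j\le\tau_j$ and $\eta_j\le2e^{2r_j}\gamma_j$,
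\begin{equation}\label{eq:eta}
\frac{\eta_k}{\tau_k}\le\frac{\bar\eta_k}{\tau_k}\le\min\Big\{1,\frac{2\bar\gamma_k}{\sigma_k^2}\Big\}.
\end{equation}
In the variables $y_k=e^{r_k}x_k$, the iteration \eqref{eq:alg} reads
\[
y_{k+1}=y_k+\eta_k\alpha_k\hat S_k(y_k)+\sqrt{\eta_k}\,\xi_k,\qquad
\hat S_k(y)=e^{-r_k}s(r_k,e^{-r_k}y),\qquad \alpha_k=\frac2{1+e^{-\gamma_k}} .
\]
Fix the oracle's random seeds, so that each $\hat S_k$ is a deterministic function. Compare the chains $(Y_k)$ and $(y_k)$ by data processing, the chain rule and Lemma~\ref{lem:step}. Averaging over the seeds and using convexity gives
\begin{equation}\label{eq:chain}
\KL(p_\delta|q_{t_N})\le\KL(p_T|\gamma^d)+\sum_k\frac{\eta_k}2\E\|S_k-\alpha_k\hat S_k(Y_k)\|^2+\sum_k\Delta_k .
\end{equation}

\noindent\textbf{Initialization error.} Condition on $X_0$ and use convexity, \eqref{eq:gauss}, and $-\ln(1-u)\le2u$ for $0\le u\le\frac12$:
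\[
\KL(p_T|\gamma^d)\le\frac d2\big(-e^{-2T}-\ln(1-e^{-2T})\big)+\frac{\mm e^{-2T}}2\le\frac12\cdot\eI .
\]

\noindent\textbf{Score estimation error.} Let $\epsilon_k^2$ be the left side of Proposition~\ref{prop:mc} at $t=r_k$, so that $\E\|S_k-\hat S_k(Y_k)\|^2=e^{-2r_k}\epsilon_k^2$. We have $\alpha_k-1=\tanh(\gamma_k/2)\le\min(1,\gamma_k/2)$ and $\eta_ke^{-2r_k}\alpha_k^2=4(\alpha_k-1)$. With $J_k\le d/\tau_k$ and \eqref{eq:eta}, this gives
\[
\frac{\eta_k}2\E\|S_k-\alpha_k\hat S_k(Y_k)\|^2\le\eta_k\alpha_k^2e^{-2r_k}\epsilon_k^2+\eta_k(\alpha_k-1)^2J_k\le2\gamma_k\epsilon_k^2+dA_k .
\]
By Proposition~\ref{prop:mc}, the first sum in \eqref{eq:chain} is at most $4\cdot\eII+d\sum_kA_k$.

\medskip
\noindent\textbf{Discretization error.} Let $\Phi_k=\frac12\bar\eta_kR_k$. It lies in $[0,d/2]$, because $\bar\eta_k\le\tau_k$ and $R_k\le d/\tau_k$. We claim that
\begin{equation}\label{eq:tele}
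\Delta_k\le\Phi_k-\Phi_{k+1}+4dA_k .
\end{equation}
Suppose that $\gamma_k\le\frac12$. Lemma~\ref{lem:score} gives
\[
\Delta_k\le\frac{\bar\eta_k}2(J_{k+1}-J_k)=\frac{\bar\eta_k}2(R_k-R_{k+1})+\frac d2\cdot\frac{\bar\eta_k}{\tau_k}\cdot\frac{\eta_k}{\tau_{k+1}} .
\]
Now \eqref{eq:tele} follows from $\bar\eta_k\ge\bar\eta_{k+1}$, \eqref{eq:eta}, and $\eta_k/\tau_{k+1}=(e^{2\gamma_k}-1)/\sigma_{k+1}^2\le4\gamma_k/\sigma_{k+1}^2$.

Suppose instead that $\gamma_k>\frac12$. Then $A_k>\frac14$, so $\Phi_{k+1}\le2dA_k$. The function $\ln(e^{2r}-1)$ has decreasing derivative $2/(1-e^{-2r})$, so $\Delta_k\le\frac d2\ln(\tau_k/\tau_{k+1})\le d\gamma_k/\sigma_{k+1}^2\le2dA_k$. This again gives \eqref{eq:tele}.

Summing \eqref{eq:tele} and using $\Phi_0\le\mm/(2\tau_0)\le\eI$, we obtain $\sum_k\Delta_k\le\eI+4d\sum_kA_k$. Substituting the three estimates into \eqref{eq:chain} proves \eqref{eq:main}.\qed

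\subsection{Discussion on the Step-size}\label{app:steps}
\begin{proof}[Proof of Corollary~\ref{cor:HRT}]
Condition (b) says that $\bar\gamma_k\le K\gamma_k$. Also $\gamma_k\le Kr_{k+1}$ for every $k$. For $k=N-1$ this is (a), and otherwise it follows from $\gamma_k\le K\gamma_{k+1}$. By concavity of $1-e^{-2r}$, we get $\sigma_k^2/\sigma_{k+1}^2\le r_k/r_{k+1}\le K+1$. Hence $A_k\le K(K+1)\gamma_k^2/\sigma_k^4$.
\end{proof}

For nonincreasing steps of size at most $1$, the relation $\sigma_k^2=\Theta(\min(1,r_k))$ gives
\[
A_k\lesssim\gamma_k^2+\frac{\gamma_k^2}{r_kr_{k+1}} .
\]
The three rates of Section~\ref{sec:conv} follow.
\begin{enumerate}[itemsep=.02in,leftmargin=0.2in]
\item \textbf{Constant steps.} Here $\gamma_k\le T/N$, $\sum_k\gamma_k\le T$, and $\sum_k\gamma_k/(r_kr_{k+1})=\sum_k(1/r_{k+1}-1/r_k)\le1/\delta$.
\item \textbf{Linear steps.} Write $\sqrt{r_k}=\sqrt\delta+(N-k)g$, where $g\le\sqrt T/N$. Then $\gamma_k\le2g\sqrt{r_k}$. Thus $\sum_k\gamma_k^2\le2T^2/N$ and
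\[
\sum_k\frac{\gamma_k^2}{r_kr_{k+1}}\le\sum_{j\ge0}\frac{4g^2}{(\sqrt\delta+jg)^2}\le\frac{4g^2}\delta+\frac{4g}{\sqrt\delta}.
\]
\item \textbf{Exponentially decaying steps.} Here $r_{k+1}\ge r_k/2$, so $A_k\lesssim\kappa^2$. Each step lowers $r+\ln r$ by at least $\kappa$, so $N\kappa\le2T+\ln(1/\delta)$.
\end{enumerate}

\subsection{Proofs of Section~\ref{sec:need}}\label{app:false}
Nothing in this subsection is used in the convergence proof.

\begin{proof}[Proof of Proposition~\ref{prop:false}(i)]
Fix $d$ and $N$. Take $T=2$, constant steps, $p=\cN(0,\delta I_d)$, and any $n(t)\ge1$. For $\delta<1$ and $k<N$ we have $r_k\ge\gamma_k\ge1/N$, so $\eI+\eII+\eIII$ stays bounded as $\delta\to0$. The last step adds independent Gaussian noise of variance at least $2/N$, so the density of $q_{t_N}$ is at most $(4\pi/N)^{-d/2}$. The Gaussian $p_\delta$ has variance at most $3\delta$, and hence entropy at most $\frac d2\ln(6\pi e\delta)$. Therefore
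\[
\KL(p_\delta|q_{t_N})\ge\frac d2\ln\frac2{3eN\delta}\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}(ii)]
Half of the target will be a mixture that becomes distinguishable from $\gamma^d$ during a short time interval. The schedule is coarse only near that interval, and the sampler misses this half. Let $d$ be large and set
\[
\delta=\tfrac12,\qquad \ell=d^{-1/3},\qquad h=d^{-3/4},\qquad\theta=d^{-1/8},\qquad\beta=d^{-1/2},\qquad n(t)=d^2 .
\]

\noindent\textbf{The schedule.} We build it backwards from $r_N=\delta$. First take $\lceil\ell/h\rceil$ steps of size $h$, called \emph{late}. Then halve the size at each step until it lies in $(d^{-2},2d^{-2}]$. Keep that size until $r$ first exceeds $\ln d$, and let $T$ be this value of $r$. The steps that are not late are called \emph{early}, and they have $r_k\ge\delta+\ell$. Condition (a) holds with $K=1$, $N=O(d^2\ln d)$, and
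\begin{equation}\label{eq:small}
d\sum_k\gamma_k^2\lesssim d\ell h+dh^2+d^{-1}\ln d\to0 .
\end{equation}
All $\sigma_k$ are bounded below, so $\eI+\eII+\eIII\to0$ for any targets with $\mm\le2d$.

\medskip
\noindent\textbf{The target.} Put $a=a_t=e^{-t}/2$, $H(t)=-\frac d2\ln(1-a_t^2)$, and $W=\frac13(H(\delta)-H(\delta+\ell))=\Theta(d\ell)$. Choose $M$ uniformly among the $\Theta(W)$ powers of two that satisfy
\begin{equation}\label{eq:M}
H(\delta+\ell)+W\le\ln M\le H(\delta)-W .
\end{equation}
Draw $u_1,\dots,u_M\sim\gamma^d$ independently, and let
\[
p=\frac12\gamma^d+\frac1{2M}\sum_{i=1}^M\cN\big(\tfrac12u_i,\tfrac34I_d\big).
\]
The mean of $\mm$ over this random choice is $d$. Let $L_t(x,u)$ be the density of $\cN(au,(1-a^2)I_d)$ with respect to $\gamma^d$, evaluated at $x$. Then
\begin{equation}\label{eq:ratio}
\frac{\dee p_t}{\dee\gamma^d}(x)=\frac12\Big(1+\frac1M\sum_iL_t(x,u_i)\Big).
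\end{equation}

Write $\PP^*$ and $\E^*$ for the law under which $M$ is as above and $(x,u)$ independently has density $L=L_t(x,u)$ with respect to $\gamma^d\otimes\gamma^d$. Under this law $x$ and $u$ are standard Gaussian vectors with correlation $a$. Hence $G=(u-ax)/\sqrt{1-a^2}$ is standard Gaussian and independent of $x$, and $Z_\pm=(x\pm u)/\sqrt{2(1\pm a)}$ are independent standard Gaussians. Direct calculation gives
\[
\nabla_xL=\frac a{\sqrt{1-a^2}}\,LG,\qquad \ln L=H(t)+\frac a2\big(\|Z_+\|^2-\|Z_-\|^2\big).
\]
The second identity implies
\begin{equation}\label{eq:mgf}
\E^*L^{\pm\beta}=e^{\pm\beta H(t)}(1-a^2\beta^2)^{-d/2}\le2e^{\pm\beta H(t)} .
\end{equation}

\noindent\textbf{The law $p_\delta$ is far from $\gamma^d$.} Take $t=\delta$. By \eqref{eq:ratio}, subadditivity of $\min(1,\cdot)$, \eqref{eq:mgf} and \eqref{eq:M},
\begin{equation}\label{eq:far}
\begin{split}
\E\big[1-2\,\TV(p_\delta,\gamma^d)\big]&=\E\int\min\Big(1,\frac1M\sum_iL_\delta(x,u_i)\Big)\gamma^d(\dee x)\\
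&\le\E^*\min(M/L,1)\le\E^*(M/L)^\beta\le2e^{-\beta W}\to0 .
\end{split}
\end{equation}

\noindent\textbf{The score is usually close to $-x$.} Put $\rho=L/(\theta M)$, $\psi=\min(\rho,1/\rho)$, and
\[
\cG_t=\{x:\ L_t(x,u_i)\le\theta M\text{ for all }i\}.
\]
For $x\sim\gamma^d$ independent of the target, we claim that
\begin{align}
B(t)&:=\PP(x\notin\cG_t)\le\theta^{-1}\E^*\psi,\label{eq:B}\\
D(t)&:=\E\big[\|\nabla\ln p_t(x)+x\|^2\one_{x\in\cG_t}\big]\le\PP^*(\rho>1)+\theta\,\E^*\big[\|G\|^2\psi\big].\label{eq:D}
\end{align}
A union bound gives $B(t)\le\E^*[(M/L)\one_{\rho>1}]$, which implies \eqref{eq:B}. For \eqref{eq:D}, let $L_i,G_i,\rho_i$ be the values of $L,G,\rho$ at $(x,u_i)$. On $\cG_t$, formula \eqref{eq:ratio} and $a\le\frac12$ give
\[
\|\nabla\ln p_t(x)+x\|\le\Big\|\frac1M\sum_iL_iG_i\one_{\rho_i\le1}\Big\| .
\]
Given $(x,M)$, the vector on the right is an average of i.i.d.\ vectors. Its mean is
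\[
\E^*[G\one_{\rho\le1}|x,M]=-\E^*[G\one_{\rho>1}|x,M].
\]
Applying Cauchy--Schwarz to the inner product with an arbitrary unit vector shows that this mean has squared norm at most $\PP^*(\rho>1|x,M)$. The trace of the covariance of the average is at most $\E^*[(L/M)\|G\|^2\one_{\rho\le1}|x,M]\le\theta\,\E^*[\|G\|^2\psi|x,M]$. This proves \eqref{eq:D}.

At an early step, \eqref{eq:M} and \eqref{eq:mgf} give $\E^*\rho^\beta\le2\theta^{-\beta}e^{-\beta W}=e^{-\Omega(d^{1/6})}$. Each of $\one_{\rho>1}$, $\psi$ and $\psi^2$ is at most $\rho^\beta$, and $\E^*\|G\|^4\le3d^2$. By Cauchy--Schwarz, both $B(r_k)$ and $D(r_k)$ are therefore $e^{-\Omega(d^{1/6})}$.

At a late step we use the randomness of $M$. For fixed $(x,u)$, the sum of $\psi$ over all powers of two $M$ is at most $4$. Hence $B(r_k)\lesssim1/(\theta W)$ and $D(r_k)\lesssim1+\theta d/W$. Summing over all steps,
\begin{equation}\label{eq:sums}
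\sum_kB(r_k)\lesssim\frac1{\theta dh}+o(1)\to0,\qquad \sum_k\gamma_kD(r_k)\lesssim\ell+\theta+o(1)\to0 .
\end{equation}

\noindent\textbf{The output is close to $\gamma^d$.} For a fixed target, consider three laws of $(x_0,\dots,x_N)$. Let $Q$ be that of DDMC. Let $Q'$ be that of DDMC with $s(r_k,x_k)$ replaced by $-x_k$ whenever $x_k\notin\cG_{r_k}$. Let $\Gamma$ be that of the stationary chain with $x_0\sim\gamma^d$ and kernels $\cN(e^{-\gamma_k}x_k,(1-e^{-2\gamma_k})I_d)$.

The variances of a stationary step and of \eqref{eq:alg} have ratio $e^{-2\gamma_k}$, and their means differ by $(2-e^{\gamma_k}-e^{-\gamma_k})x_k+2(e^{\gamma_k}-1)(s+x_k)$. So the chain rule, convexity and \eqref{eq:gauss} give
\[
\KL(\Gamma|Q')\lesssim\sum_k\Big(d\gamma_k^2+\gamma_k\,\E_{x\sim\gamma^d}\big[\|s(r_k,x)+x\|^2\one_{x\in\cG_{r_k}}\big]\Big).
\]
Since $\gamma^d\le2p_t$, Proposition~\ref{prop:mc} gives $\E_{x\sim\gamma^d}\|s(r_k,x)-\nabla\ln p_{r_k}(x)\|^2\lesssim\mm/d^2$. Averaging over the target and using \eqref{eq:small} and \eqref{eq:sums}, we find
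\[
\E\,\KL(\Gamma|Q')\lesssim d\sum_k\gamma_k^2+\sum_k\gamma_kD(r_k)+T/d\to0 .
\]
The measures $Q$ and $Q'$ agree on the event $F=\{x_k\in\cG_{r_k}\text{ for all }k<N\}$. Hence
\[
\TV(q_{t_N},\gamma^d)\le\TV(\Gamma,Q')+Q'(F^c)\le2\,\TV(\Gamma,Q')+\Gamma(F^c).
\]
By Pinsker's inequality and \eqref{eq:sums}, the mean of the right side tends to $0$.

Together with \eqref{eq:far}, Markov's inequality now provides, for each large $d$, a target with $\mm\le2d$, $\TV(q_{t_N},\gamma^d)=o(1)$ and $\TV(p_\delta,\gamma^d)=\frac12-o(1)$. For these targets, Pinsker's inequality gives $\KL(p_\delta|q_{t_N})\ge2\,\TV(p_\delta,q_{t_N})^2\ge\frac12-o(1)$.
\end{proof}

\end{document}
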